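# Sharp Thresholds for Linear Meta-Learning when Tasks Depend on Their Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear meta-learning, $t$ regression tasks with $m$ Gaussian examples each share an $r$-dimensional subspace of $\mathbb R^d$. Known guarantees for exact recovery from few samples per task fix the regressors before the examples are drawn. We study what it costs to drop this assumption. Under arbitrary dependence, the subspace is identifiable exactly when $m\ge 2r$, and $O(d)$ tasks then suffice. For large fixed $r$, a convex program recovers it from $O(d)$ tasks once $m\ge(4+\epsilon)r$. The constant $4$ is a computational barrier: for $m\le(4-\epsilon)r$, low-degree polynomials need $d^{2-o(1)}$ tasks. This is the first step of a staircase. As $m/r$ falls through $4,\,3,\,9/4,\,2,\,16/9,\dots$, the exponent of $d$ rises by one at each step. A spectral algorithm attains every exponent when the regressors depend on the examples through the shared features.

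## 1 Introduction

A task and its examples often have a common cause. The items a user rates reflect that user's tastes, and a clinic's patients reflect its specialty. The theory of linear meta-learning usually excludes such dependence: the regressors are chosen first, and the examples are drawn independently of them.

Independence is central to the alternating minimization analysis of Thekumparampil, Jain, Netrapalli and Oh [TJNO21]. They point out that the measurement operator has no restricted isometry property (RIP). They compensate by using fresh tasks in each iteration and splitting each task's samples. Their second algorithm, MLLAMS, also discards ill-conditioned tasks. In ordinary matrix sensing, RIP makes independence unnecessary, since one draw of the measurements works for every low-rank matrix.

We ask how many samples per task are needed when the regressors may depend on the examples. With independent regressors and fixed $r$, the method of moments is consistent with nearly linearly many tasks for every $m\ge1$ [TJJ21]. Dependence changes this picture, even though the examples remain exactly Gaussian and the labels remain exactly linear.

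**Table 1.** Requirements for large fixed rank, bounded incoherence and $d\to\infty$. The numbers $\alpha_k=4,3,9/4,2,\dots$ are defined in (2).

| Method | Regressors | Samples per task | Tasks | Noiseless error |
|---|---|---|---|---|
| Method of moments [TJJ21] | independent | $1$ | $\tilde O(d)$ | positive |
| MLLAMS [TJNO21] | independent | $\tilde O(r^2)$ | $\tilde O(d)$ per iteration | decays geometrically |
| Mixed-norm program [LSJR21] | arbitrary | $O(r\log^4(d+t))$ | $O(d)$ | positive bound |
| Rank-$r$ fit, inefficient (Theorem 1) | arbitrary | $2r$ (necessary) | $O(d)$ | zero |
| Algorithm 1 (Theorem 2) | arbitrary | $(4+\epsilon)r$ | $O(d)$ | zero |
| Algorithm 2 (Theorem 4) | feature-dependent | $(\alpha_k+\epsilon)r$ | $\tilde O(d^k)$ | $o(1)$ |
| Low-degree lower bound (Theorem 3) | feature-dependent | $\le(\alpha_k-\epsilon)r$ | $d^{k+1-o(1)}$ | n/a |

**Contributions.** We show that identifiability under arbitrary dependence begins at $m=2r$. We then give a polynomial-time estimator that recovers the subspace exactly, for all incoherent instances at once, when $m$ exceeds $4r$. A low-degree lower bound matches the constant $4$. Finally, we find the exponent of $d$ between any two consecutive thresholds for feature-dependent regressors.

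The upper bound rests on a substitute for RIP: a lower isometry holds with a sharp constant once a few tasks are discarded. The lower bound reduces to a moment problem for the Marchenko–Pastur law, which we solve exactly.

**Notations:** $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral (or Euclidean), Frobenius and nuclear norms. The column space of $H$ is $\operatorname{col}H$, its $r$-th singular value is $\sigma_r(H)$, and its $i$-th column is $h_i$. The matrix $H_S$ is $H$ with the columns outside $S$ set to zero. For a projection $P$ we write $P^\perp=I-P$.

### 1.1 Related work

**Representation learning for meta-learning.** Efficient algorithms and sharp rates appear in [TJJ21, TJNO21, CHMS21, NV23], and more recently in [NSXY24, DDF26, CCK26]. To our knowledge, these guarantees concern regressors that do not depend on the realized examples. Econometrics studies such dependence as *correlated random coefficients* [GP12], typically with at least as many samples per task as covariates.

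**Matrix sensing.** The closest uniform guarantee is that of Lee, Srinivasa, Junge and Romberg [LSJR21]. Their squared relative error bound is of order $\sqrt{r(d+t)\log^4(d+t)/(mt)}$ even without noise. The trace-norm bound of [BKF22] also stays positive without noise.

Our proof of Theorem 2 borrows three ideas. Discarding tasks comes from MLLAMS. The factor $4$ enters as in the spherical section argument for nuclear norm minimization [OMFH11]. Comparison with a solution confined to the true subspace comes from outlier pursuit [XCS12].

**Computational lower bounds.** We use the low-degree framework [Hop18, KWB19]. Matching Gaussian moments is a known route to hardness [DKS17]. For multi-index models, the number of matched conditional moments governs the exponent of $d$, and Hermite tensors can find the subspace in stages [DLB25, DIKZ25]. Theorems 3 and 4 follow this pattern. The new step is to determine how many moments a dependent regressor can match.

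## 2 Problem formulation

The examples of task $i\in[t]$ are the rows of $X_i\in\mathbb R^{m\times d}$. All entries of $X_1,\dots,X_t$ are independent standard Gaussians. The labels are
$$y_i=X_iU^*v_i^*+\xi_i, \tag{1}$$
where $U^*\in\mathbb R^{d\times r}$ has orthonormal columns. Let $\Theta^*$ have columns $\theta_i^*=U^*v_i^*$, and let $\lambda_r^*$ be the smallest eigenvalue of $(r/t)\sum_i v_i^*v_i^{*\top}$. We measure error by
$$\operatorname{dist}(U,U^*)=\|(I-U^*U^{*\top})U\|_F/\sqrt r .$$

**Assumption 1 (arbitrary dependence).** The quantities $U^*$, $v_i^*$ and $\xi_i$ may depend on $X_1,\dots,X_t$ in any way, provided that $\lambda_r^*>0$ and $\max_i\|v_i^*\|^2\le\mu\lambda_r^*$. The noise level is $\bar\sigma=\sum_i\|\xi_i\|/(t\sqrt m)$.

This is the incoherence condition of [TJNO21]. Our lower bound needs only a milder form of dependence.

**Assumption 2 (dependence through the features).** The matrix $U^*$ is independent of the examples, and given $U^*$ the tasks are i.i.d. Each $v_i^*$ is drawn from an unknown kernel $\kappa(\cdot\mid X_iU^*)$, with $\mathbb E[v_i^*v_i^{*\top}]\succeq I/r$ and $\|v_i^*\|^2\le\mu$. The noise $\xi_i\sim\mathcal N(0,\sigma^2I)$ is independent of everything else.

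As $t\to\infty$, Assumption 2 implies Assumption 1 with parameter $2\mu$, with probability tending to one.

## 3 Main results

***Identifiability:*** We first ignore computation.

**Theorem 1.** *Let $d\ge2r$ and suppose there is no noise.*

*(a) Let $m\ge2r$ and $t>2\mu r^2(d-2r)/(m-2r+1)$. Almost surely, for every instance satisfying Assumption 1, every matrix of rank at most $r$ that fits the labels has column space $\operatorname{col}U^*$.*

*(b) Let $m<2r$ and $t\ge Cr$. With probability at least $1-2e^{-ct}$, two instances satisfying Assumption 1 with $\mu=4$ have orthogonal subspaces and identical labels. Here $c,C>0$ are absolute constants.*

***Convex recovery:*** About twice as many samples per task make the problem tractable.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds. Let $\epsilon\in(0,1]$, $\mu\ge1$, and*
$$m\ge(4+\epsilon)r,\qquad m\ge C\epsilon^{-2}\log(2\mu r/\epsilon),\qquad t\ge C\epsilon^{-8}\mu rd .$$
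*Set $\gamma=(c\epsilon)^{-2}\sqrt{\mu r/t}$. With probability at least $1-3e^{-d}$, for all instances satisfying Assumption 1 simultaneously, Algorithm 1 returns $\hat U$ with*
$$\operatorname{dist}(\hat U,U^*)\le C\epsilon^{-3}\sqrt{\mu r}\;\frac{\bar\sigma}{\sqrt{\lambda_r^*}} .$$
*In particular, recovery is exact without noise.*

**Remark 1:** The conditions on $m$ involve neither $d$ nor $t$. MLLAMS asks for $\tilde\Omega(r^2+\log\mu)$ samples per task in the noiseless case, together with independence and a good starting point.

**Remark 2:** The error bound does not decay with $t$, because adversarial noise can imitate a rotation of $U^*$. Also, the individual regressors cannot all be recovered when $m<d$, since $\operatorname{col}U^*$ may contain a vector of $\ker X_1$.

***The computational staircase:*** For $n\ge1$ define
$$\alpha_{2n-1}=\Big(1+\frac1n\Big)^2,\qquad \alpha_{2n}=1+\frac2n . \tag{2}$$
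This sequence starts $4,3,9/4,2,16/9$ and decreases to $1$.

Given a kernel, let $\mathbb P$ be the law of the data under Assumption 2 with uniformly random $U^*$. Let $\mathbb Q$ be the law in which examples and labels keep their marginals but are independent. A *degree-$D$ statistic* is a function in $L^2(\mathbb Q)$ that is a polynomial of degree at most $D$ in the examples. Its coefficients may be arbitrary functions of the labels.

**Theorem 3.** *Fix $k\ge1$ and $1<\alpha<\alpha_k$. For all $r\ge r_0(\alpha,k)$ and $m\le\alpha r$, there is a kernel satisfying Assumption 2 with $\mu=2(\sqrt\alpha+1)^2/(\sqrt\alpha-1)^2$ and the following property. Let $\beta=Cm^2r^2(r+D)/d\le1/4$, where $C$ is absolute. For every $\sigma\ge0$ and every degree-$D$ statistic $f$,*
$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le\big(e^{2t\beta^{k+1}}-1\big)\operatorname{Var}_{\mathbb Q}f .$$
*For fixed $m,r$ and $\delta\in(0,1)$, the factor on the right tends to zero if $t\le d^{k+1-\delta}$ and $D\le d^{\delta/(2k+2)}$.*

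**Remark 3:** For $m>r$, a consistent estimator distinguishes $\mathbb P$ from $\mathbb Q$. On held-out tasks, the mean squared distance from $y_i$ to $\operatorname{col}(X_i\hat U)$ tends to $(m-r)\sigma^2$ under $\mathbb P$. Under $\mathbb Q$ it has the larger value $(1-r/m)\mathbb E\|y_i\|^2$. So the case $k=1$ is evidence that no efficient noise-tolerant method improves the constant in Theorem 2. Like other low-degree bounds, it does not unconditionally exclude all polynomial-time algorithms.

**Theorem 4.** *Fix $k\ge1$, $\alpha>\alpha_k$, $\mu$, $\sigma$, $r\ge r_0(\alpha,k,\mu)$ and $m\ge\alpha r$. Let $d\to\infty$ with $t\ge d^k\log^{k+3}d$. Under Assumption 2, Algorithm 2 runs in polynomial time and $\operatorname{dist}(\hat U,U^*)\to0$ in probability, uniformly over kernels.*

**Remark 4:** For $\alpha_k<m/r<\alpha_{k-1}$ and large $r$, Theorems 3 and 4 give the same exponent $k$. It is $2$ on $(3,4)$, $3$ on $(9/4,3)$ and $4$ on $(2,9/4)$. In all three ranges, $O(d)$ noiseless tasks determine the subspace by Theorem 1.

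Theorems 2, 3, 4 and 1 are proved in Appendices A, B, C and D, respectively.

## 4 Algorithms

The first estimator does not square the residual norms. This bounds the influence of each task, so a few ill-conditioned tasks cannot tilt the subspace.

> **Algorithm 1: Nuclear norm with a sum-of-norms loss**
>
> **Required:** data $(X_i,y_i)_{i\le t}$, rank $r$, weight $\gamma$.
> 1. Find a minimizer $\hat\Theta\in\mathbb R^{d\times t}$ of $F(\Theta)=\|\Theta\|_*+\frac{\gamma}{\sqrt m}\sum_i\|y_i-X_i\theta_i\|$.
> 2. Return its top $r$ left singular vectors $\hat U$.

Step 1 is a semidefinite program of polynomial size.

### 4.1 Spectral deflation

The second estimator finds one direction at a time. We regard $X_i$ as a vector in $\mathbb R^m\otimes\mathbb R^d$. We regard its normalized Hermite tensor $\mathrm{He}_{2j}(X_i)$ (Lemma E.3) as a symmetric matrix of order $(md)^j$.

> **Algorithm 2: Spectral deflation**
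>
> **Required:** data, rank $r$, order $k$.
>
> Split the tasks into $r$ equal batches and start with an empty matrix $A$. For $s=0,\dots,r-1$, use a fresh batch as follows.
> 1. Let $B_i$ be the last $m-s$ columns of the Gram–Schmidt orthonormalization of $[X_iA,e_1,\dots,e_{m-s}]$. Set $\tilde y_i=B_i^\top y_i$ and $J_i=B_i^\top\otimes(I-AA^\top)$.
> 2. For $j\in[k]$, let $\hat M_j$ be the batch average of $\tilde y_i\tilde y_i^\top\otimes\big(J_i^{\otimes j}\,\mathrm{He}_{2j}(X_i)\,(J_i^\top)^{\otimes j}\big)$.
> 3. Take a top singular vector of the $\hat M_j$ of largest norm. Reshape it into a matrix whose rows are indexed by one $\mathbb R^d$ factor. Append the top left singular vector of this matrix to $A$.
>
> Return $\hat U=A$.

## 5 Proof sketch for the noiseless case

**Upper bound:** Suppose $\Theta^*+H$ also fits the data, so that $X_ih_i=0$ for all $i$. Lemma A.1 shows that, after a few columns are dropped, $\sqrt m\|H\|_F$ is at most about $\|H\|_*$. On the other hand, $H$ can decrease the nuclear norm at a rank-$r$ matrix only if $\|H\|_*\le2\sqrt r\|H\|_F$. These inequalities conflict when $m>4r$. Most of the proof is spent controlling the dropped columns, which depend on $H$.

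**Lower bound:** Write $Z=X_iU^*$ and $u=y_i/\|y_i\|$. If the labels were independent of the examples, $\|Z^\top u\|^2$ would be near $r$. An independent regressor makes it near $m+r$, and spectral methods detect this excess.

A dependent regressor can put $u$ anywhere in $\operatorname{col}Z$. It can therefore produce any value between about $(\sqrt m-\sqrt r)^2$ and $(\sqrt m+\sqrt r)^2$. This interval contains $r$ exactly when $m\le4r$. Matching $u^\top(ZZ^\top)^ju$ for all $j\le k$ leads in the same way to $\alpha_k$.

## 6 Conclusion

When regressors can depend on their examples, the subspace is identifiable from $2r$ samples per task. Within the low-degree framework, efficient recovery from linearly many tasks begins at $4r$, and a convex program reaches that threshold.

Two questions remain. Our matching algorithm below $4r$ uses Assumption 2, and we do not know whether the same exponents are attainable under Assumption 1. Also, the computational thresholds hold for large $r$, and their exact values for small ranks are open.

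# Appendix

Appendices A–D contain the proofs, and Appendix E lists standard tools. Put $\rho=\sqrt{\mu r/t}$ and $s_*=\sigma_r(\Theta^*)=\sqrt{t\lambda_r^*/r}$. Assumption 1 says that $\|v_i^*\|\le\rho s_*$. Hence, for every set $S$ of tasks,
$$\sigma_r(\Theta^*_{S^c})^2\ge(1-|S|\rho^2)\,s_*^2 . \tag{3}$$

## A Analysis of Algorithm 1

Write $\bar X_i=X_i/\sqrt m$. We use two properties of the examples, both proved in Section A.2.

**Lemma A.1 (isometry after task selection).** *Let $\delta\in(0,1/2]$, $64d/\delta^2\le n\le t$ and $m\ge64\delta^{-2}\log(et/n)$. With probability at least $1-e^{-n}$, the following holds. For every matrix $M$ with $d$ rows and $\|M\|_F\le1$, all but at most $n$ tasks satisfy*
$$(1-\delta)\|Ma\|\le\frac{\|a\|}{\sqrt m}+\frac2\delta\|\bar X_iMa\|\qquad\text{for all }a .$$

**Lemma A.2.** *Let $d\le n\le t$ and $m\ge\log(et/n)$. With probability at least $1-e^{-n}$, all sets $|S|\le n$ and all matrices $H$ satisfy $\sum_{i\in S}\|\bar X_ih_i\|\le4\sqrt n\|H\|_*$.*

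### A.1 Proof of Theorem 2

**Preliminaries:** Put $\eta=c\epsilon$, so that $\gamma=\rho/\eta^2$. Let
$$n=\lceil\eta^6/\rho^2\rceil,\qquad n_1=\lceil\eta^2r/\rho^2\rceil .$$
The constants hidden in $O(\cdot)$ below do not depend on $c$. We choose $c$ small and then $C$ large. Rounding then changes $n$ and $n_1$ by a factor of at most $2$. Moreover, Lemma A.2 applies, and so does Lemma A.1 with both $\delta=1/5$ and $\delta=\epsilon/20$. On these three events the argument is deterministic.

We use two elementary facts.

- By the SVD, every $H$ factors as $MA$ with $\|M\|_F\le1$, $\|A\|_F=\|H\|_*$ and $\operatorname{col}M\subseteq\operatorname{col}H$.
- Deleting the $j$ largest entries of a nonnegative vector $w$ leaves Euclidean norm at most $\|w\|_1/\sqrt j$.

**First selection:** Let $P=U^*U^{*\top}$ and $\Delta=P^\perp\hat\Theta$, with columns $\Delta_i$. Factor $\Delta=NB$ as above. Apply Lemma A.1 with $\delta=1/5$ to $M=[U^*/\sqrt{2r},\,N/\sqrt2]$, and call the exceptional set $S_0$.

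If $h=U^*a+Nb$, then $\|a\|\le\|h\|$ because $PN=0$. Since $\sqrt{2r/m}\le1/\sqrt2<4/5$, the lemma gives
$$\|h\|\le110\big(\|b\|/\sqrt m+\|\bar X_ih\|\big)\qquad(i\notin S_0). \tag{4}$$

**A comparison matrix:** Let $F_0$ be the objective $F$ with noiseless labels, so that $|F-F_0|\le\gamma t\bar\sigma$. Let $\tilde\Theta=U^*\tilde A$ minimize $F_0(U^*A)$ subject to $a_i=v_i^*$ for $i\notin S_0$. By (3), $\Lambda=(\tilde A\tilde A^\top)^{1/2}\succeq(s_*/2)I$. The nuclear norm is therefore differentiable at $\tilde A$. Its gradient $Q=\Lambda^{-1}\tilde A$ has orthonormal rows.

For $i\in S_0$, first-order optimality says that
$$\tilde a_i\ \text{ minimizes }\ a\mapsto\langle q_i,a\rangle+\gamma\|\bar X_iU^*(a-v_i^*)\| . \tag{5}$$
Comparing with $a=v_i^*$ gives $\tilde a_i^\top\Lambda^{-1}\tilde a_i\le\tilde a_i^\top\Lambda^{-1}v_i^*$. By Cauchy–Schwarz, $\|\Lambda^{-1/2}\tilde a_i\|\le\|\Lambda^{-1/2}v_i^*\|$. This also holds trivially outside $S_0$. Hence
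$$\|q_i\|\le2\|v_i^*\|/s_*\le2\rho\qquad\text{for all }i. \tag{6}$$

Define
$$H=\hat\Theta-\tilde\Theta,\quad E=U^*Q,\quad R=Q^\top Q,\quad w_i=\|\bar X_ih_i\|,\quad \mathcal E=\gamma\sum_{i\notin S_0}w_i .$$
Since $P^\perp H=\Delta$, inequality (4) applies to $h_i$ with $b=b_i$. The subgradient inequality for the nuclear norm reads
$$\|\hat\Theta\|_*-\|\tilde\Theta\|_*\ge\langle E,H\rangle+\|\Delta R^\perp\|_* .$$

From $\tilde\Theta$ to $\hat\Theta$, the noiseless loss of a task $i\notin S_0$ increases by $\gamma w_i$. For $i\in S_0$, apply (5) at $a=U^{*\top}\hat\theta_i$. It shows that the change in the task's loss, plus its term in $\langle E,H\rangle$, is at least $-\gamma\|\bar X_i\Delta_i\|$. Now use Lemma A.2, the bound $\gamma\sqrt n=O(\eta)$, and $F(\hat\Theta)\le F(\tilde\Theta)$. We obtain
$$2\gamma t\bar\sigma\ge\mathcal E+\|\Delta R^\perp\|_*+\langle E,H_{S_0^c}\rangle-O(\eta)\|\Delta\|_* . \tag{7}$$

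**Second selection:** Within $S_0^c$, let $S_1$ consist of the $n_1$ tasks with largest $w_i$ and the $n_1$ tasks with largest $\|b_i\|$. Put
$$\mathcal T=(S_0\cup S_1)^c,\qquad H'=H_{\mathcal T}+\Delta_{\mathcal T^c},\qquad\Gamma=\|H'\|_*+\mathcal E .$$
As $P^\perp H'=\Delta$, we have $\|\Delta\|_*\le\|H'\|_*$. The retained tasks satisfy
$$\|w_{\mathcal T}\|\le\frac{\mathcal E}{\gamma\sqrt{n_1}}\le\frac{\eta\,\mathcal E}{\sqrt r},\qquad\max_{i\in\mathcal T}\|b_i\|\le\frac{\|\Delta\|_*}{\sqrt{n_1}} . \tag{8}$$
For the discarded tasks, (4) and Cauchy–Schwarz give
$$\rho\sum_{i\in S_1}\|h_i\|+\rho\sum_{i\in S_0}\|\Delta_i\|\le110\Big(\rho\sqrt{\tfrac{2n_1}m}\,\|\Delta\|_*+\eta^2\mathcal E\Big)+\rho\sqrt n\,\|\Delta\|_F=O(\eta)\Gamma . \tag{9}$$

**The nuclear norm of $H'$:** Choose $Y$ with $\|Y\|\le1$ and $\langle Y,H'\rangle=\|H'\|_*$. Let $J=Y-P^\perp YR^\perp-E$. Using $\|E\|_F^2=r$ and $E=PER$, we get
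$$\|J\|_F^2=\|PY\|_F^2+\|YR\|_F^2+2r-\|PYR+E\|_F^2\le4r .$$
The $i$-th column of $P^\perp J=P^\perp YR$ has norm at most $\|q_i\|$. Since $\|\Delta_i\|\le\|h_i\|$, (6) and (9) give $\langle J,\Delta_{\mathcal T^c}\rangle\le O(\eta)\Gamma$. They also give $|\langle E,H_{S_1}\rangle|\le O(\eta)\Gamma$. Expanding $\langle Y,H'\rangle$ therefore yields
$$\|H'\|_*\le\langle E,H_{S_0^c}\rangle+\|\Delta R^\perp\|_*+2\sqrt r\|H_{\mathcal T}\|_F+O(\eta)\Gamma . \tag{10}$$

**Third selection:** Factor $H'=MA$ and apply Lemma A.1 with $\delta=\epsilon/20$. Call the exceptional set $S_2$. Minkowski's inequality gives
$$(1-\delta)\|H_{\mathcal T\setminus S_2}\|_F\le\|H'\|_*/\sqrt m+(2/\delta)\|w_{\mathcal T}\| .$$
By (4) and (8),
$$\|H_{\mathcal T\cap S_2}\|_F\le110\Big(\sqrt{\tfrac n{n_1m}}\,\|\Delta\|_*+\|w_{\mathcal T}\|\Big)=O(\eta)\Gamma/\sqrt r .$$
We have $2\sqrt{r/m}\le(1+\epsilon/4)^{-1/2}\le1-\epsilon/10\le(1-\delta)^2$. Thus
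$$2\sqrt r\|H_{\mathcal T}\|_F\le(1-\epsilon/20)\|H'\|_*+O(\eta/\epsilon)\mathcal E+O(\eta)\Gamma . \tag{11}$$

**Putting them together:** For small $c$, (7), (10) and (11) imply
$$2\gamma t\bar\sigma\ge\big(\epsilon/20-O(\eta)\big)\|H'\|_*+\big(1-O(\eta/\epsilon)\big)\mathcal E\ge\epsilon\Gamma/40 .$$

It remains to pass to singular vectors. Form $\mathcal T'$ from $S_0^c$ by deleting the $\lfloor1/(2\rho^2)\rfloor$ tasks with largest $w_i$. Then $\|w_{\mathcal T'}\|\le2\rho\mathcal E/\gamma\le\mathcal E$. Let $\Theta'$ have columns $\theta_i^*$ on $\mathcal T'$ and $P\hat\theta_i$ elsewhere. By (3), it has column space $\operatorname{col}U^*$ and $\sigma_r(\Theta')\ge s_*/2$. By (4),
$$\|\hat\Theta-\Theta'\|_F\le\|H_{\mathcal T'}\|_F+\|\Delta\|_F=O(\Gamma).$$
The Eckart–Young theorem now gives
$$\tfrac12s_*\sqrt r\,\operatorname{dist}(\hat U,U^*)\le\|(I-\hat U\hat U^\top)\Theta'\|_F\le2\|\hat\Theta-\Theta'\|_F=O(\gamma t\bar\sigma/\epsilon).$$
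Finally, $\gamma t/s_*=\eta^{-2}r\sqrt{\mu/\lambda_r^*}$. ∎

### A.2 Analysis of task selection

*Proof of Lemma A.1.* Let $\mathcal H$ be the set of $d\times n$ matrices with unit columns and nuclear norm at most $(1-\delta)\sqrt{mn}$. For $|S|=n$, define
$$\Phi_S=\min_{H\in\mathcal H}\sum_{i\in S}\|X_ih_i\| .$$
Suppose that, for some $M$, every task in $S$ violates the inequality. Scale the witnesses $a_i$ so that $h_i=Ma_i$ is a unit vector. Then $\|a_i\|<(1-\delta)\sqrt m$ and $\|X_ih_i\|<\delta\sqrt m/2$. Since $\|MA\|_*\le\|M\|_F\|A\|_F$, we have $H\in\mathcal H$. So $\Phi_S<\delta n\sqrt m/2$, an event that does not involve $M$.

For $H\in\mathcal H$ and unit vectors $z_i\in\mathbb R^m$, compare the processes
$$\sum_iz_i^\top X_ih_i\qquad\text{and}\qquad\sum_i\big(\langle g_i,z_i\rangle+\langle g_i',h_i\rangle\big),$$
where $g_i,g_i'$ are independent standard Gaussian vectors. The increment variances of the second exceed those of the first by $2\sum_i(1-\langle z_i,z_i'\rangle)(1-\langle h_i,h_i'\rangle)$. This is nonnegative, and it vanishes when $H=H'$. Lemmas E.1 and E.2, with $\mathbb E\|g_i\|\ge\sqrt{m-1}$, give
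$$\mathbb E\Phi_S\ge n\sqrt{m-1}-(1-\delta)\sqrt{mn}\,(\sqrt n+\sqrt d)\ge n\sqrt m\Big(\delta-\frac1m-\sqrt{\frac dn}\Big)\ge\frac34\delta n\sqrt m .$$
The function $\Phi_S$ is $\sqrt n$-Lipschitz, so the event has probability at most $e^{-\delta^2mn/32}$. A union bound over at most $(et/n)^n$ sets finishes the proof. ∎

*Proof of Lemma A.2.* For $|S|=n$, stack the $X_i$ with $i\in S$ into an $mn\times d$ matrix. By Lemma E.2, its norm exceeds $4\sqrt{mn}$ with probability at most $e^{-2mn}$. There are at most $e^{mn}$ such sets. When all these norm bounds hold, Cauchy–Schwarz proves the claim for rank-one $H$. Summing over the SVD proves it in general. ∎

## B Analysis of the lower bound

Let $\nu_\alpha$ be the Marchenko–Pastur law of Lemma E.4. It consists of an atom at $0$ and a density on $I_\alpha=[(\sqrt\alpha-1)^2,(\sqrt\alpha+1)^2]$.

**Lemma B.1.** *Let $\alpha>1$. Consider the nonzero polynomials $p$ of degree at most $k$ that are nonnegative on $I_\alpha$. If $\alpha<\alpha_k$, all of them have $\int p\,d\nu_\alpha>0$. If $\alpha>\alpha_k$, one of them has $\int p\,d\nu_\alpha<0$.*

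**Lemma B.2.** *For $\alpha,k,m,r,\mu$ as in Theorem 3, there is a random pair $(Z,v)$ with the following properties. The matrix $Z\in\mathbb R^{m\times r}$ is standard Gaussian, $\mathbb Evv^\top=I/r$, and $\|v\|^2\le\mu$. Conditionally on $Zv$, all moments of $Z$ of degree at most $2k+1$ equal their standard Gaussian values.*

### B.1 Proof of Theorem 3

Let $\kappa$ be the conditional law of $v$ given $Z$ in Lemma B.2. For one task, put $\zeta_\ell(y)=\mathbb E[\mathrm{He}_\ell(Z)\mid y]$. The noise is independent, so $\zeta_\ell=0$ for $1\le\ell\le2k+1$. For every $\ell$, Jensen's inequality gives
$$\mathbb E\|\zeta_\ell\|_F^2\le\binom{mr+\ell-1}{\ell}\le(mr)^\ell .$$
By Lemma E.3, $\mathbb E[\mathrm{He}_\ell(X_i)\mid y_i,U^*]=(I_m\otimes U^*)^{\otimes\ell}\zeta_\ell(y_i)$.

Expand $f=\sum_{|a|\le D}f_a(y)\phi_a(X)$ in orthonormal Hermite polynomials of all the examples. Let $L_a(y)=\mathbb E_{\mathbb P}[\phi_a(X)\mid y]$. Cauchy–Schwarz gives
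$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le\Big(\sum_{|a|\le D}\mathbb EL_a^2-1\Big)\operatorname{Var}_{\mathbb Q}f .$$
The labels are i.i.d. and independent of $U^*$. With independent uniform $U,U'$, we therefore have
$$\sum_{|a|\le D}\mathbb EL_a^2=\sum_{\ell_1+\dots+\ell_t\le D}\mathbb E_{U,U'}\prod_{i=1}^t\mathbb E_y\big\langle\zeta_{\ell_i},(I_m\otimes U^\top U')^{\otimes\ell_i}\zeta_{\ell_i}\big\rangle .$$
A term vanishes unless each $\ell_i$ is $0$ or at least $2k+2$. A term of total degree $\ell$ is at most $\mathbb E(mr\|U^\top U'\|)^\ell$.

For fixed unit vectors $a,b$, the variable $\langle Ua,U'b\rangle$ is a coordinate of a uniform unit vector. Taking $1/4$-nets gives $\Pr(\|U^\top U'\|>2s)\le2\cdot81^re^{-ds^2/2}$. Hence $\mathbb E(mr\|U^\top U'\|)^\ell\le\beta^{\ell/2}$ for $\ell\le D$. The whole sum is at most
$$\Big(1+\sum_{\ell\ge2k+2}\beta^{\ell/2}\Big)^t\le e^{2t\beta^{k+1}}. \qquad∎$$

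### B.2 Analysis of the moment problem

*Proof of Lemma B.1.* Put $\tau=\sqrt\alpha$ and substitute $x=1+\alpha-\tau z$, which maps $[-2,2]$ onto $I_\alpha$. Let $\mathsf U_j(2\cos\phi)=\sin((j+1)\phi)/\sin\phi$ be the Chebyshev polynomials. They are orthonormal for the semicircle law.

The continuous part of $\nu_\alpha$ is the semicircle law in $z$ multiplied by $1/x=\sum_j\tau^{-j-2}\mathsf U_j(z)$. So it contributes $\tau^{-j-2}$ to $\int\mathsf U_j\,d\nu_\alpha$. The atom sits at $z=\tau+1/\tau$ and contributes $\tau^j-\tau^{-j-2}$. Thus $\int\mathsf U_j\,d\nu_\alpha=\tau^j$.

Let $Q_0=1$ and $Q_j=\mathsf U_j-\tau\mathsf U_{j-1}$ for $j\ge1$. The latter have mean zero, and
$$zQ_0=\tau Q_0+Q_1,\qquad zQ_j=Q_{j-1}+Q_{j+1}\quad(j\ge1).$$
Let $\mathsf J$ be the symmetric matrix of this recurrence. Then $\int f\,d\nu_\alpha=f(\mathsf J)_{00}$ and $Q_j(\mathsf J)e_0=e_j$, so the $Q_j$ are orthonormal. For $f=\sum_{j<n}f_jQ_j$, with $f_j=0$ when $j\ge n$, the recurrence gives
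$$\int(2\mp z)f^2\,d\nu_\alpha=\sum_{j\ge0}(f_j\mp f_{j+1})^2+(1\mp\tau)f_0^2, \tag{12}$$
$$\int(4-z^2)f^2\,d\nu_\alpha=\sum_{j\ge0}(f_j-f_{j+2})^2+2f_0^2+2f_1^2-(\tau f_0+f_1)^2 . \tag{13}$$

We now use the Markov–Lukács description of polynomials nonnegative on an interval [Sze75, §1.21].

If $k=2n-1$, these are the polynomials $(2-z)f^2+(2+z)g^2$ with $\deg f,\deg g<n$. The form (12) with plus signs is positive definite. With minus signs, the minimum of the sum given $f_0$ is $f_0^2/n$. That form is therefore positive definite if $\tau<1+1/n$, and takes a negative value if $\tau>1+1/n$.

If $k=2n$, they are the polynomials $g^2+(4-z^2)f^2$ with $\deg g\le n$ and $\deg f<n$. Let $a=\lceil n/2\rceil$ and $b=\lfloor n/2\rfloor$. Given $f_0,f_1$, the minimum of the sum in (13) is $f_0^2/a+f_1^2/b$. (If $b=0$, then $f_1=0$ and its term is absent.) By Cauchy–Schwarz, the form is positive definite when
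$$\tau^2\frac a{2a+1}+\frac b{2b+1}<1,$$
and takes a negative value when the inequality is reversed. For either parity of $n$, this condition is $\tau^2<1+2/n$. ∎

### B.3 Construction of the hard tasks

*Proof of Lemma B.2.* We may take $m=\lfloor\alpha r\rfloor$, since deleting rows preserves the conclusion. Let $\mathsf N$ be the standard Gaussian law on $\mathbb R^{m\times r}$, and write $W=ZZ^\top/r$.

**Typical matrices:** By Lemma B.1 and the supporting hyperplane theorem, the vector $\mathbf m=(\int x^jd\nu_\alpha)_{j\in[k]}$ is interior to the convex hull of $\{(x,\dots,x^k):x\in I_\alpha\}$. Comparing support functions gives a $\delta>0$ such that the hull over any finite $\delta$-dense subset of $I_\alpha$ contains the $\delta$-ball about $\mathbf m$.

Let $\mathcal G$ be the set of $Z$ satisfying three conditions:

- $\|Z\|\le3\sqrt m$;
- the eigenvalues of $W$ in $I_\alpha$ are $\delta$-dense in $I_\alpha$;
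- $(e_1^\top W^je_1)_{j\in[k]}$ is within $\delta$ of $\mathbf m$.

Apply Lemma E.4 to finitely many bump functions in $I_\alpha$, and to functions equal to $x^j$ on $[0,9\alpha]$. Together with Lemma E.2, this shows that $\mathsf N(\mathcal G^c)$ is exponentially small in $r$.

For $Z\in\mathcal G$, write $(e_1^\top W^je_1)_j$ as a convex combination over the eigenvalues in $I_\alpha$. Combine the corresponding eigenvectors with the square roots of these weights. This gives a unit vector $u(Z)$, chosen measurably, with
$$u(Z)^\top W^ju(Z)=e_1^\top W^je_1\qquad(j\le k). \tag{14}$$

**Correcting for atypical matrices:** Let $\mathcal P\subset L^2(\mathsf N)$ be the polynomials of degree at most $2k+1$. Define an operator $T$ on $\mathcal P$ by $\langle Tf,g\rangle=\mathbb E_{\mathsf N}[fg\mathbf 1_{\mathcal G^c}]$. Hypercontractivity gives $\|T\|\le3^{2k+1}\mathsf N(\mathcal G^c)^{1/2}$. So $f=(I-T)^{-1}1$ is exponentially close to $1$ in $L^2$, and
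$$\mathbb E_{\mathsf N}[f\mathbf 1_{\mathcal G}\,g]=\mathbb E_{\mathsf N}\,g\qquad(g\in\mathcal P). \tag{15}$$
The Hermite basis of $\mathcal P$ has $r^{O(k)}$ elements, each bounded by $r^{O(k)}$ on $\mathcal G$. Hence $|f-1|\le1/r$ on $\mathcal G$ for large $r$. In particular, $f\mathbf 1_{\mathcal G}$ is a probability density with respect to $\mathsf N$.

**Symmetrization:** Draw $Z'$ from this density. Let $O\in O(m)$ and $O'\in O(r)$ be independent Haar matrices, and set $(Z,u)=(OZ'O',\,Ou(Z'))$. Then $u$ is uniform on the sphere and independent of $Z'$.

Fix $g\in\mathcal P$ and a unit vector $u_0$. For a matrix $A$ and a unit vector $w$, define
$$\bar g(A,w)=\mathbb E[g(OAO')\mid Ow=u_0].$$
This function is unchanged by $(A,w)\mapsto(O_1AO_2,O_1w)$ for orthogonal $O_1,O_2$. So $\bar g(\cdot,e_1)\in\mathcal P$ is invariant under $O(m-1)\times O(r)$.

By the first fundamental theorem for orthogonal groups [Wey39], invariant tensors are spanned by pairings of indices. Therefore $\bar g(A,e_1)$ is a linear combination of products of traces of words in $AA^\top$ and $e_1e_1^\top$, with at most $k$ factors $AA^\top$ in total. By invariance, $\bar g(A,w)$ depends only on $\operatorname{tr}(AA^\top)^j$ and $w^\top(AA^\top)^jw$ for $j\le k$. Now (14), (15) and the invariance of $\mathsf N$ give
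$$\mathbb E[g(Z)\mid u=u_0]=\mathbb E\,\bar g(Z',u(Z'))=\mathbb E\,\bar g(Z',e_1)=\mathbb E_{\mathsf N}\,\bar g(\cdot,e_1)=\mathbb E_{\mathsf N}\,g .$$

**Restoring the Gaussian marginal:** The law $\pi$ of $Z$ is at most $(1+1/r)\mathsf N$. So $\mathsf N=\frac r{r+1}\pi+\frac1{r+1}\pi'$ for a probability measure $\pi'$. This measure also has Gaussian moments up to degree $2k+1$.

With probability $r/(r+1)$, draw $(Z,u)$ as above and put $v=\sqrt r\,Z^\dagger u$. Then $Zv=\sqrt r\,u$, and $\|v\|^2=u^\top W^\dagger u$ lies between $(\sqrt\alpha+1)^{-2}$ and $(\sqrt\alpha-1)^{-2}$. Otherwise draw $Z\sim\pi'$ and put $v=0$.

The resulting $Z$ is exactly Gaussian, and its conditional moments given $Zv$ are as claimed. The law of $v$ is rotation invariant because of $O'$. Rescaling $v$ so that $\mathbb E\|v\|^2=1$ gives $\mathbb Evv^\top=I/r$ and $\|v\|^2\le\mu$. ∎

## C Analysis of Algorithm 2

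**Lemma C.1.** *Let $\alpha>\alpha_k$. There is $c>0$ such that the following holds for all large $m'$ and all $1\le r'\le m'/\alpha$. For standard Gaussian $Z\in\mathbb R^{m'\times r'}$, there are an even matrix-valued polynomial $q$ of degree at most $2k$ and a function $\omega\ge0$ with*
$$\mathbb Eq(Z)=0,\qquad\mathbb E\omega(Z)^2\le e^{-cm'},\qquad w^\top q(Z)w\ge(1-\omega(Z))\|w\|^2\quad\text{for }w\in\operatorname{col}Z .$$

### C.1 Proof of Theorem 4

Let $M_j(A)$ be the expectation of $\hat M_j$ for a fixed current basis $A$ with $s<r$ columns. We drop the task index. Constants may depend on $m,r,k,\mu,\sigma$, but not on $d$ or the kernel.

**Signal:** First suppose that $\operatorname{col}A\subset\operatorname{col}U^*$. Let $T$ be an orthonormal basis of its orthogonal complement in $\operatorname{col}U^*$. The matrix $B$ is a function of $XU^*$. Conditioning on $(XU^*,y)$ and using Lemma E.3 shows that
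$$\operatorname{col}M_j(A)\subseteq\mathbb R^{m-s}\otimes(\mathbb R^{m-s}\otimes\operatorname{col}T)^{\otimes j}. \tag{16}$$

The matrix $Z=B^\top XT$ is standard Gaussian of size $(m-s)\times(r-s)$, and $m-s\ge\alpha(r-s)$. Also $\tilde y=Zv'+B^\top\xi$, where $v'=T^\top U^*v^*$ satisfies $\mathbb E\|v'\|^2\ge1/r$ and $\|v'\|^2\le\mu$.

Take $q$ and $\omega$ from Lemma C.1. The noise contributes $\sigma^2\,\mathbb E\operatorname{tr}q(Z)=0$ to the next expectation, so
$$\mathbb E[\tilde y^\top q(Z)\tilde y]\ge\frac1r-\mu\Pr(\sigma_{\min}(Z)<1)-\mu\,\mathbb E\big[\omega(Z)\|Z\|^2\big]\ge\frac1{2r}.$$
The last step holds for $r\ge r_0$, because both subtracted terms are exponentially small in $m-s\ge(\alpha-1)r$.

Since $q$ is even and centered, there are fixed matrices $C_j$ with
$$\tilde y^\top q(Z)\tilde y=\sum_{j=1}^k\big\langle C_j,\ \tilde y\tilde y^\top\otimes\mathrm{He}_{2j}(Z)\big\rangle .$$
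By Lemma E.3, the expectation of $\tilde y\tilde y^\top\otimes\mathrm{He}_{2j}(Z)$ is the compression of $M_j(A)$ to the space in (16). Hence
$$\max_j\|M_j(A)\|\ge\Big(2r\sum_j\|C_j\|_*\Big)^{-1}, \tag{17}$$
which is a positive constant.

**Continuity:** Expand in the entries of $\tilde y$ and $B$. Each summand of $\hat M_j$ becomes a sum of boundedly many terms $\psi\,K\,\mathrm{He}_{2j}(X)K'$. Here $K,K'$ are deterministic contractions that are Lipschitz in $A$. The scalar $\psi=\psi(XA,y)$ is a quadratic form in $y$ with $|\psi|\le\|y\|^2$. Its coefficients are bounded, and are continuous at almost every value of $XA$.

Bessel's inequality gives $\|\mathbb E[\chi\,\mathrm{He}_{2j}(X)]\|_F\le\|\chi\|_{L^2}$ for every scalar random variable $\chi$. If $\|A-A'\|\to0$, then $XA-XA'\to0$ in $L^2$, while $XA$ remains standard Gaussian. The norm $\|y\|$ is uniformly sub-Gaussian. Thus $\psi(XA,y)-\psi(XA',y)\to0$ in $L^2$, and $\|M_j(A)-M_j(A')\|\to0$ uniformly.

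**Concentration:** For a unit vector $a$, each coordinate of $\mathrm{He}_{2j}(X)a$ has $L^2$ norm at most $1$. Cauchy–Schwarz and hypercontractivity give $\|\mathbb E[\psi^2\mathrm{He}_{2j}(X)^2]\|=O(d^j)$. They also show that $|\psi|\,\|\mathrm{He}_{2j}(X)\|_F$ has $L^p$ norm $O(d^jp^{j+1})$ for $p\ge2$. Taking $p=\log t$ to bound the maximum in Lemma E.5 yields
$$\mathbb E\|\hat M_j-M_j(A)\|=O\Big(\sqrt{\frac{d^k\log d}t}+\frac{d^k\log d\,\log^{k+1}t}t\Big)=o(1).$$

**Putting them together:** All error terms below are in probability. Suppose inductively that the current basis is within $o(1)$ of an orthonormal $A$ with $\operatorname{col}A\subset\operatorname{col}U^*$. The batch is fresh, so continuity and concentration give $\|\hat M_j-M_j(A)\|=o(1)$.

By (16) and (17), the singular vector chosen in step 3 is within $o(1)$ of the space in (16). Its reshaping is then within $o(1)$, in Frobenius norm, of a matrix with columns in $\operatorname{col}T$. That matrix has rank at most $r$ and Frobenius norm $1-o(1)$, so its top singular value is at least $r^{-1/2}-o(1)$. The appended vector is therefore within $o(1)$ of $\operatorname{col}T$. It is orthogonal to the current basis by construction. After $r$ rounds, $\operatorname{dist}(\hat U,U^*)=o(1)$. All matrices have order $O(d^k)$, so the running time is polynomial. ∎

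### C.2 Construction of the certificate

*Proof of Lemma C.1.* Append independent Gaussian columns to $Z$ to obtain $\bar Z$ with $\bar r=\lfloor m'/\alpha\rfloor$ columns. Let $W=\bar Z\bar Z^\top/\bar r$. By Lemma B.1, some $p_0$ of degree at most $k$ is nonnegative on $I_\alpha$ and has $\int p_0\,d\nu_\alpha=-3$. By Lemma E.4, $\mathbb Ep_0(W)=c_{m'}I$ with $c_{m'}\to-3$. So $p=p_0-c_{m'}$ has $\mathbb Ep(W)=0$. For large $m'$, we also have $p\ge1$ on a fixed neighborhood of $I_\alpha$.

Let $\mathcal B$ be the event that a nonzero eigenvalue of $W$ lies outside this neighborhood. Its probability is exponentially small by Lemma E.2. Set
$$q(Z)=\mathbb E[p(W)\mid Z],\qquad\omega(Z)=\mathbb E[(1+\|p(W)\|)\mathbf 1_{\mathcal B}\mid Z].$$
The inequality follows from $\operatorname{col}Z\subseteq\operatorname{col}W$. The bound on $\mathbb E\omega^2$ follows from Jensen and Cauchy–Schwarz, as $\|W\|$ has bounded moments. ∎

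## D Analysis of identifiability

*Proof of Theorem 1.* (a) Fix $n$ tasks. Consider the tuples consisting of a $2r$-dimensional subspace $\mathcal W\subseteq\mathbb R^d$, lines $\ell_i\subset\mathcal W$, and matrices $X_i$ vanishing on $\ell_i$. They form a smooth manifold of dimension
$$2r(d-2r)+n(2r-1)+nm(d-1).$$
This is less than $nmd$ when $n>n_0:=2r(d-2r)/(m-2r+1)$. The projection of the manifold to the examples then has measure zero. So, almost surely, every such $\mathcal W$ meets at most $n_0$ of the kernels $\ker X_i$ nontrivially.

Let $\Theta$ have rank at most $r$ and fit the labels. Choose $\mathcal W$ containing $\operatorname{col}\Theta$ and $\operatorname{col}U^*$. Then $\theta_i-\theta_i^*\in\mathcal W\cap\ker X_i$, so $\theta_i=\theta_i^*$ for all but at most $n_0$ tasks. Since $n_0\rho^2<1$, the agreeing columns span $\operatorname{col}U^*$ by (3).

(b) Fix orthonormal $U,U'$ with orthogonal column spaces. Draw $(v_i,v_i')$ uniformly from the unit sphere of $\ker[X_iU,\,-X_iU']$, which is nontrivial because $m<2r$. The two instances have the same labels. By rotation invariance, the pairs are i.i.d. uniform on the unit sphere of $\mathbb R^{2r}$. Their empirical second-moment matrix is at least $I/(4r)$ with the stated probability [Ver18, Theorem 4.6.1]. Both instances then have $\lambda_r^*\ge1/4$ and regressors of norm at most $1$. ∎

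## E Technical lemmas

**Lemma E.1 (Gordon [Gor85]).** *Let $A_{s,z}$ and $B_{s,z}$ be continuous centered Gaussian processes on a product of compact sets. Suppose every increment of $B$ has variance at least that of the corresponding increment of $A$, with equality when the first indices agree. Then $\mathbb E\min_s\max_zA_{s,z}\ge\mathbb E\min_s\max_zB_{s,z}$.*

**Lemma E.2 (see [Ver18]).** *An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/(2L^2)}$. A standard Gaussian $p\times q$ matrix with $p\ge q$ has $\mathbb E\sigma_{\min}\ge\sqrt p-\sqrt q$ and $\mathbb E\sigma_{\max}\le\sqrt p+\sqrt q$.*

**Lemma E.3 (see [Jan97, DLB25]).** *Let $x$ be standard Gaussian with density $\varphi$, and let $\mathrm{He}_\ell=(-1)^\ell\nabla^\ell\varphi/(\sqrt{\ell!}\,\varphi)$. Its coordinates in an orthonormal basis of symmetric tensors form an orthonormal basis of the degree-$\ell$ Hermite polynomials. If $V^\top V=I$, then*
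$$\mathrm{He}_\ell(V^\top x)=(V^\top)^{\otimes\ell}\mathrm{He}_\ell(x),\qquad\mathbb E[\mathrm{He}_\ell(x)\mid V^\top x]=V^{\otimes\ell}\mathrm{He}_\ell(V^\top x).$$
*Every polynomial $f$ of degree at most $\ell$ satisfies $\|f\|_{L^p}\le(p-1)^{\ell/2}\|f\|_{L^2}$ for $p\ge2$.*

**Lemma E.4.** *Let $Z\in\mathbb R^{m\times r}$ be standard Gaussian, with $r\to\infty$ and $m/r\to\alpha>1$. Put $W=ZZ^\top/r$. Let $\nu_\alpha$ have mass $1-1/\alpha$ at $0$ and density $\sqrt{4\alpha-(x-1-\alpha)^2}/(2\pi\alpha x)$ on $I_\alpha$.*

*If $g$ is a polynomial or is bounded and continuous, then $\mathbb Eg(W)$ is a multiple of $I$, and the multiple tends to $\int g\,d\nu_\alpha$. If $g$ is Lipschitz with compact support, then $e_1^\top g(W)e_1$ lies within any fixed distance of $\int g\,d\nu_\alpha$, except with probability exponentially small in $r$.*

*Proof.* The first claim is rotation invariance together with the Marchenko–Pastur theorem [BS10]. For the second, $g(W)$ is a block of the Lipschitz function $s\mapsto g(s^2)$ applied to the symmetric dilation of $Z/\sqrt r$. Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm. So $e_1^\top g(W)e_1$ is $O(r^{-1/2})$-Lipschitz in $Z$, and Lemma E.2 applies. ∎

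**Lemma E.5 ([Tro16]).** *Independent centered symmetric matrices $Y_i$ of order $N\ge2$ satisfy*
$$\mathbb E\Big\|\sum_iY_i\Big\|\le C\Big(\Big\|\sum_i\mathbb EY_i^2\Big\|\log N\Big)^{1/2}+C\big(\mathbb E\max_i\|Y_i\|^2\big)^{1/2}\log N$$
*for an absolute constant $C$.*
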